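# Pretty Private Strategies for Benaloh Challenge

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ballot audited in Benaloh challenge is opened, so whoever checks it sees its content. Auditing the real vote discloses that vote. Auditing other votes does not deter a device that knows the voter's preference. We ask how many audits it takes to have both secrecy and deterrence.

We use the game of Culnane and Teague with unboundedly many rounds, $C$ candidates, and a device that knows the intended vote. Let $\rho$ be the ratio of the device's reward to its penalty, and require the opened ballots to be $\varepsilon$-differentially private. We prove that the least expected number of audits that makes honesty a best response is
$$\rho+\Theta\Big((C-1)\,\rho\,\min\{(1+\rho)e^{-\varepsilon},\ e^{-\varepsilon/2}\}\Big),$$
with absolute constants. We also find the exact leading constants for $\rho\to0$, for $\rho\to\infty$, and for $\varepsilon\to\infty$.

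## 1 Introduction

In *Benaloh challenge* [3,4], an untrusted device commits to an encryption of the voter's input. She can then cast the ciphertext, or have it opened and start again. Culnane and Teague [5] modelled this as an inspection game. Jamroga [7] argued that the voter should be treated as a Stackelberg leader, and showed that simple audit strategies then serve her well. One of his reasons is that the attacker can profile the voter, including her political preferences.

In Jamroga's analysis, the voter decides only *when* to cast. She must also decide *what* to audit, and this choice is seen by a third party: the application, helper, or bulletin board that checks the opened ballots. If she audits her real vote, the checker learns it. If she audits only decoys, a well-informed device waits for the real vote and alters it. How cheaply can she deal with both parties at once?

We answer this for a device that knows the vote, with no limit on the number of rounds, and with secrecy measured by differential privacy.

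First, deterrence alone costs $\rho$ audits on average, and perfect secrecy raises this to $C\rho$. Bernoulli strategies cannot go below $C\rho$ at any finite privacy level. Secondly, we construct *shortlist plans*, whose number of extra audits is optimal up to an absolute constant for all $C$, $\rho$ and $\varepsilon$. They are asymptotically optimal, including the constant, in three limits. Thirdly, the price of secrecy has two regimes. Against a timid attacker, the number of decoys scales with $e^{-\varepsilon}$, as in randomized response. Against a bold one, it scales with $e^{-\varepsilon/2}$. The sharp bound in the second regime comes from a general inequality between the number of audits and the Rényi entropy of order $1/2$ of the vote given the opened ballots.

**Related work.** The underlying conflict is known. Culnane and Teague [5] showed that prior knowledge of the vote undermines auditing. Araujo et al. [1] discuss both the leakage of voters' intentions and machines that gather statistics to evade challenges. Kiayias, Zacharias and Zhang [10] analyze the security of Helios as a function of human behavior. The recent protocol of Rojjha et al. [13] uses an audit-or-cast step, but applies it to the re-randomization of commitments. We know of no earlier determination of the audit effort needed for a given level of secrecy of the opened ballots.

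Our privacy notion is local differential privacy [6,9], whose prototype is randomized response [15]. Our construction builds on subset selection [14,16], an instance of the staircase mechanisms of [8], and reweights its moves in the manner of a Doob transform. One of our lower bounds follows the Cauchy–Schwarz pattern used to bound the variation of a martingale in repeated games, cf. [12]. The entropy that it produces is familiar from Arıkan's work on guessing [2].

## 2 Benaloh Games with Decoys

We recall the payoffs of [5,7], and then let the voter choose the content of the audited ballots.

### 2.1 The Players and Their Payoffs

In each round, the voter $V$ submits a vote, the device $D$ encrypts it truthfully or falsely, and $V$ casts or audits. The game ends when a ballot is cast or a false encryption is audited.

| Outcome | Voter | Device |
|---|---|---|
| True encryption is cast | $\mathit{Succ}_V$ | $0$ |
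| False encryption is cast | $-\mathit{Fail}_V$ | $\mathit{Succ}_D$ |
| False encryption is audited | $0$ | $-\mathit{Fail}_D$ |

In addition, the voter pays $c_{audit}$ for each audit. All parameters are positive. We write
$$\rho=\frac{\mathit{Succ}_D}{\mathit{Fail}_D},\qquad R=\frac{\rho}{1+\rho}.$$
The ratio $R$ is the one that governs the Nash equilibria in [7].

### 2.2 Audit Plans and Deterrence

There are $C\ge2$ candidates. A *word* is a finite, possibly empty, sequence of candidates. We write $|w|$ for the length of a word $w$, and $N_u(w)$ for the number of occurrences of $u$ in it.

**Definition 1.** An *audit plan* $Q$ assigns to each candidate $v$ a probability distribution $Q_v$ on words. A voter who supports $v$ draws $w$ from $Q_v$, submits and audits its letters in order, and then submits and casts $v$. The *cost* of the plan is $\mathrm{cost}(Q)=\max_v \mathbb E_v|w|$.

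We write $Q_v(h)$ for the probability that $w=h$, and $Q_v[h]$ for the probability that $w$ begins with $h$. The device knows $Q$ and $v$, and sees the inputs as they arrive. The plan is *deterrent* if, for every $v$, never cheating is a best response.

**Lemma 1.** *A plan is deterrent if and only if*
$$Q_v[hv]\ \ge\ \rho\,Q_v(h)\qquad\text{for every candidate } v \text{ and word } h. \tag{1}$$

All proofs are in Appendix A. Condition (1) cannot hold if the words have bounded length, which is why we work in the infinite variant of the game.

**Discussion.** A deterrent plan also deters a device with partial knowledge of $v$, since its payoffs are averages of the informed device's payoffs. Thus, the voter need not know how well she has been profiled.

The lower bounds do depend on the device's knowledge. Suppose it knows only a public distribution of the vote. The voter can then audit with probability $R$ in each round, and draw each test vote afresh from that distribution. This leaks nothing and gives every cheating attempt expected payoff zero.

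## 3 Intermezzo: What Do the Audits Reveal?

The checker is honest but curious. It verifies the opened ballots correctly, and afterwards knows $w$. Secrecy is required in runs where the device encrypts truthfully. Throughout, $L=e^{\varepsilon}\in[1,\infty)$.

**Definition 2.** A plan is *$L$-private* if $Q_u(w)\le L\,Q_v(w)$ for all $u,v,w$. It is *$L$-count-private* if the same inequality holds for the distributions of the vector $(N_1,\dots,N_C)$.

In other words, the audits change the checker's odds between any two candidates by a factor of at most $L$. Count-privacy is weaker. It describes a checker who receives the opened ballots in random order.

**Definition 3.** $A=A(C,\rho,L)$ is the infimum of the costs of deterrent $L$-private plans. The corresponding infimum for $L$-count-private plans is $A^{\#}$.

Clearly, $A^{\#}\le A$. The quantity $A$ also has a meaning in terms of Jamroga's Stackelberg value. Let $\mathit{SVal}$ be the supremum, over all $L$-private plans, of the voter's expected payoff for the worst $v$ and the worst best response of the device.

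**Proposition 1.** *We have $\mathit{SVal}\ge \mathit{Succ}_V-c_{audit}A$. If $c_{audit}\to0$ with the other parameters fixed, then*
$$\mathit{SVal}=\mathit{Succ}_V-c_{audit}\,(A+o(1)).$$

## 4 Benaloh with a Shortlist

We first look at the obvious plans, and then construct better ones.

### 4.1 Bernoulli Plans Are All or Nothing

A *Bernoulli plan* uses the same lottery in every round to decide whether to cast and, if not, which candidate to audit. The lottery may depend on $v$. There are two natural examples:

- The *truthful plan* audits $v$ with probability $R$, and otherwise casts.
- The *uniform plan* audits each candidate with probability $\rho/(1+C\rho)$, and otherwise casts.

**Proposition 2.**

1. *The least cost of a deterrent plan is $\rho$, attained by the truthful plan.*
2. *We have $A^{\#}\ge\rho\,\big(1+\frac{C-1}{L}\big)$. For $L=1$, we have $A=A^{\#}=C\rho$, attained by the uniform plan.*
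3. *For every finite $L$, every deterrent $L$-private Bernoulli plan costs at least $C\rho$.*

So, to benefit from a relaxed secrecy requirement, the voter has to remember something between the rounds.

### 4.2 Shortlist Plans

She will remember a list of $k$ candidates, which need not contain her vote and which she revises from time to time. Let $L>1$. Choose $k\in\{1,\dots,C-1\}$, $z\in(1,L]$ and $\theta\in[0,1]$, and put
$$y=\frac{k(L-z)}{(z-1)(kz+C-k)}.$$
The parameters are *admissible* if $\theta\rho\le yz$. For a $k$-element set $S$ of candidates, let
$$\zeta_v(S)=\begin{cases}z&v\in S\\ 1&v\notin S\end{cases}\qquad\qquad \ell_v(S)=\begin{cases}L&v\in S\\ 1&v\notin S.\end{cases}$$

The voter draws her first list $S$ with probability proportional to $\zeta_v(S)$. Until she casts, she picks moves with probabilities proportional to the weights below. There is one swap of each kind for every pair $u\notin S$, $u'\in S$. It replaces $S$ with $S'=(S\setminus\{u'\})\cup\{u\}$.

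| Move | Weight |
|---|---|
| Cast $v$ | $\ell_v(S)/\zeta_v(S)$ |
| Audit a given $u\in S$ and keep $S$ | $\rho L/z$ |
| Audit a given $u\notin S$ and keep $S$ | $(1-\theta)\rho$ |
| Swap to $S'$ and audit the newcomer $u$ | $\dfrac{\theta\rho}{kz}\cdot\dfrac{\zeta_v(S')}{\zeta_v(S)}$ |
| Swap to $S'$ without submitting anything | $\dfrac{yz-\theta\rho}{kz}\cdot\dfrac{\zeta_v(S')}{\zeta_v(S)}$ |

The ratios $\zeta_v(S')/\zeta_v(S)$ cancel along a run. As a result, evidence about the vote does not accumulate, however long the voter audits.

**Theorem 1.** *Every admissible shortlist plan is deterrent and $L$-private. Its cost is*
$$\rho\left(k+\frac{C-k}{z}\right)\left(1+(1-\theta)\,\frac{(z-1)(C-k)}{kL+C-k}\right). \tag{2}$$

**Example 1.** Take $\mathit{Succ}_D=1$ and $\mathit{Fail}_D=4$, as in [7], with $C=10$ and $L=13$. The parameters $k=1$, $z=9$, $\theta=1$ are admissible. The voter keeps a single name in mind. Initially, it is her real vote with probability $1/2$, and otherwise a random decoy. She then proceeds as follows.

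| Name in mind | Cast $v$ | Audit that name | Switch to $v$ and audit it | Switch to a new random decoy and audit it |
|---|---|---|---|---|
| $v$ | $52/66$ | $13/66$ | – | $1/66$ |
| A decoy | $36/66$ | $13/66$ | $9/66$ | $8/66$ |

This costs $0.5$ audits. By Proposition 2, every deterrent plan with the same secrecy costs more than $0.42$, and every such Bernoulli plan costs at least $2.5$. With the values $\mathit{Succ}_V=2$ and $c_{audit}=1$ from [7], the voter's payoff against an honest device rises from $-0.5$ under the uniform plan to $1.5$.

## 5 Can the Voter Do Better?

We now compare shortlist plans with arbitrary plans, which may use unbounded memory.

### 5.1 The Price of Secrecy for All Parameters

Let $m_{uv}=\mathbb E_uN_v$ be the expected number of times that a supporter of $u$ audits $v$. Let $d$ be the average of $m_{uv}$ over the ordered pairs $u\ne v$.

A supporter of $u$ who uses few decoys often produces many $u$'s and few $v$'s. A supporter of $v$ must sometimes imitate this. However, deterrence keeps pushing her to audit $v$ before she stops, which spoils the imitation. The next lemma quantifies the effect. We write $t_+=\max\{t,0\}$.

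**Lemma 2.** *For every deterrent $L$-count-private plan of finite cost and every integer $j\ge1$,*
$$d\ \ge\ \frac{1+\rho}{jL}\sum_{i\ge1}\Big(R^i-\frac dj\Big)_+ .$$

Together with Theorem 1, this gives our main result.

**Theorem 2.** *Let $\kappa=\min\{(1+\rho)/L,\ 1/\sqrt L\}$. For all $C\ge2$, $\rho>0$ and $L\ge1$,*
$$\tfrac16\,(C-1)\rho\kappa\ \le\ A^{\#}-\rho\ \le\ A-\rho\ \le\ 4\,(C-1)\rho\kappa .$$

In particular, hiding the order of the opened ballots saves at most a constant factor in the extra audits. In two limits, a list with one name is enough to obtain the best constant.

**Theorem 3.** *Fix $C\ge2$. The following hold for $A$, and also for $A^{\#}$.*

1. *For fixed $L$ and $\rho\to0$, we have $A/\rho\to1+(C-1)/L$.*
2. *For fixed $\rho$ and $L\to\infty$, we have $L\,(A-\rho)\to(C-1)\rho(1+\rho)$.*

### 5.2 Bold Attackers and the Square Root

The second regime of Theorem 2 begins at $1+\rho=\sqrt L$. To analyze large $\rho$, define
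$$\Lambda(Q)=\frac1C\sum_w\Big(\sum_v\sqrt{Q_v(w)}\Big)^2 .$$
For a uniformly distributed vote, $\log\Lambda(Q)$ is its conditional Rényi entropy of order $1/2$ given $w$, in Arimoto's sense (see [2]). One can read $\Lambda$ as the number of candidates that the checker still finds plausible. It equals $1$ under full disclosure and $C$ under perfect secrecy.

**Theorem 4.** *Every deterrent plan satisfies*
$$\mathrm{cost}(Q)\ \ge\ \rho\,\Lambda(Q)-2(C-1)\sqrt\rho .$$

Up to the error term, each plausible candidate costs $\rho$ audits. The theorem assumes no particular definition of secrecy. For differential privacy, it is matched by shortlist plans with $\theta=0$ and $z=\sqrt L$. These split the factor $L$ evenly between holding a list and deciding to cast from it.

**Theorem 5.** *Let*
$$\lambda(C,L)=\min_{1\le k\le C-1}\frac{(k\sqrt L+C-k)^2}{kL+C-k}.$$
*For all $C\ge2$, $\rho>0$ and $L\ge1$,*
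$$\rho\,\lambda(C,L)-2(C-1)\sqrt\rho\ \le\ A\ \le\ \rho\,\lambda(C,L).$$
*In particular, $A/\rho\to\lambda(C,L)$ as $\rho\to\infty$ with $C$ and $L$ fixed.*

**Example 2.** For two candidates, secrecy multiplies the audit effort by
$$1+e^{-\varepsilon}\quad\text{as }\rho\to0,\qquad\qquad 1+\frac1{\cosh(\varepsilon/2)}\quad\text{as }\rho\to\infty .$$
For $C=10$ and $L=13$, the two factors are about $1.7$ and $6.8$.

Theorem 4 also applies when secrecy is measured by a distinguishing advantage, as in [11].

**Corollary 1.** *Let $\delta\in[0,1]$. Among deterrent plans in which any two $Q_u,Q_v$ have total variation distance at most $\delta$, the infimum of the cost lies between $\rho\,(C-(C-1)\delta)-2(C-1)\sqrt\rho$ and $\rho\,(C-(C-1)\delta)$.*

## 6 Conclusions, or What Should the Voter Audit?

For a voter who faces a well-informed device and a curious checker, the analysis gives three lessons.

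1. Perfect secrecy multiplies the audit effort by the number of possible votes.
2. Allowing a bounded leak can remove most of this overhead, but not if every round uses the same lottery. For a fixed election and a sufficiently timid attacker, remembering one name is nearly optimal.
3. Penalties matter twice. Raising $\mathit{Fail}_D$ reduces the number of real audits. For large $\varepsilon$, it also brings the number of decoys per real audit down from order $(C-1)e^{-\varepsilon/2}$ to order $(C-1)e^{-\varepsilon}$.

**Discussion and future work.** We have not found the exact value of $A$ for intermediate parameters, and the constants in Theorem 2 are not optimized. The sharp constant of Theorem 5 is proved only for a checker who sees the order of the audits. Since deterrence alone takes $\rho$ audits, the results for large $\rho$ mainly describe a limit of the mechanism.

Like [7], we assume known payoffs and a voter who can randomize accurately in private. Our game also ends when the vote is cast. Audits after casting, and the parallel challenge of [5], lead to different games in which secrecy may be cheaper.

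## A Formal Proofs

We repeatedly use the identity $m_{uv}=\sum_hQ_u[hv]$. It counts each occurrence of $v$ by the prefix that precedes it.

### A.1 Proofs for Sections 2 and 3

**Proof of Lemma 1.** Fix $v$. A pure strategy of the device is described by the input sequences $hx$ at which it cheats for the first time. None of them is a prefix of another, so they are reached on disjoint events. The expected payoff is therefore the sum of their contributions, which are
$$\mathit{Succ}_D\,Q_v(h)-\mathit{Fail}_D\,Q_v[hv]\quad\text{if }x=v,\qquad\quad -\mathit{Fail}_D\,Q_v[hx]\quad\text{if }x\ne v. \tag{3}$$
If (1) holds, every contribution is nonpositive, so no pure or mixed strategy beats honesty. If (1) fails at $(v,h)$, then cheating only at $hv$ has positive payoff. ∎

**Proof of Proposition 1.** Best responses exist. Indeed, the pure strategies, viewed as maps from input sequences to $\{\text{true},\text{false}\}$, form a compact product space. The device's payoff is continuous on it by dominated convergence.

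Let $Q$ be deterrent and $L$-private, and let $U$ be the uniform plan with $2\rho$ in place of $\rho$. For $t\in(0,1)$, the plan $(1-t)Q+tU$ is $L$-private and makes every contribution in (3) strictly negative. Honesty is then the only best response. Letting $t\to0$ and optimizing over $Q$ gives $\mathit{SVal}\ge \mathit{Succ}_V-c_{audit}A$.

Suppose that the asymptotic claim fails. Then there are $\eta>0$, audit costs $c_i\to0$, and $L$-private plans $Q^i$ that guarantee at least $\mathit{Succ}_V-c_i(A-\eta)$. Fix $v$ and a best response to $Q^i_v$. Let $F_i$ be the event that a false encryption occurs, and let $\delta_i$ be its probability. The voter's payoff on $F_i$ is nonpositive, so
$$\mathit{Succ}_V\,\delta_i+c_i\,\mathbb E^i_v\big[\,|w|\,\mathbf 1_{F_i^c}\big]\le c_i(A-\eta).$$
Hence $\delta_i\to0$, and for every integer $t\ge1$,
$$\mathbb E^i_v\min\{|w|,t\}\le A-\eta+t\delta_i. \tag{4}$$

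Pass to a subsequence on which $Q^i_v(w)\to Q_v(w)$ for all $v,w$. By (4), $Q_v$ gives mass at least $1-A/t$ to the finitely many words shorter than $t$. Thus $Q_v$ is a probability distribution, and the convergence holds in total variation. The limit plan is $L$-private, and by (4) it costs at most $A-\eta$.

The best response to $Q_v^i$ earns at most $\mathit{Succ}_D\delta_i$, so the same bound holds for each single contribution in (3). In the limit, we obtain (1). This contradicts the definition of $A$. ∎

### A.2 Proofs for Section 4

**Proof of Proposition 2.** *Part 1.* Summing (1) over $h$ gives $m_{vv}\ge\rho$. The truthful plan satisfies (1) with equality and costs $R/(1-R)=\rho$.

*Part 2.* Count-privacy gives $m_{uv}\ge m_{vv}/L\ge\rho/L$ for $u\neq v$. Summing over $v$, with $m_{uu}\ge\rho$, proves the lower bound. The uniform plan does not depend on the vote, satisfies (1) with equality, and costs $C\rho$.

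*Part 3.* Suppose that a supporter of $v$ casts with probability $b_v>0$ and audits $x$ with probability $t_v(x)$. Privacy for the word $x^n$ gives $b_ut_u(x)^n\le L\,b_vt_v(x)^n$ for all $n$. Hence $t_u(x)\le t_v(x)$, and by symmetry the two are equal. The plan is therefore $1$-private, and Part 2 applies. ∎

**Proof of Theorem 1.** Write $r=C-k$, $Z=kz+r$ and $M=kL+r$.

*The total weight is constant.* The audits that keep $S$ have a total weight independent of $v$ and $S$. The swaps have total weight $\frac yk\sum_{S'}\zeta_v(S')/\zeta_v(S)$, which equals
$$yr\Big(1-\frac{z-1}{kz}\Big)\quad\text{if }v\in S,\qquad\qquad y(r+z-1)\quad\text{if }v\notin S.$$
The second value exceeds the first by $y(z-1)Z/(kz)=L/z-1$. The cast weights are $L/z$ and $1$, respectively, and compensate exactly. So the total weight is a constant $W$. Each move is a cast with probability at least $1/W$, and the expected number of moves is finite.

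*Privacy.* A *run* records the initial list and all moves so far. The normalizing constant of the initial distribution does not depend on $v$, and neither does $W$. Multiplying the probabilities along a run with last list $S$, the ratios telescope:
$$\Pr\nolimits_v(\text{run})=\begin{cases}g(\text{run})\,\zeta_v(S)&\text{before the cast,}\\ g(\text{run})\,\ell_v(S)&\text{if the run ends with the cast,}\end{cases} \tag{5}$$
where $g$ does not depend on $v$. We have $\ell_u(S)\le L\,\ell_v(S)$. Summing over the complete runs that produce $w$ gives $Q_u(w)\le L\,Q_v(w)$.

*Deterrence.* If $v\in S$, the moves that audit $v$ have total weight $\rho L/z$. If $v\notin S$, their total weight is $(1-\theta)\rho+k\cdot\frac{\theta\rho}{kz}\cdot z=\rho$. In both cases, this is $\rho$ times the cast weight. Summing over the unfinished runs whose audited word is $h$, we get $Q_v[hv]=\rho\,Q_v(h)$. In particular, $m_{vv}=\rho$.

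*Cost.* By symmetry, $\mathbb E_v|w|$ is the same for all $v$, so we may draw $v$ uniformly. Call an audit *inner* if the audited candidate is on the list after the move, and *outer* otherwise. By (5), given the run up to and including an audit, the audited candidate is the real vote with probability $z/Z$ for an inner audit, and $1/Z$ for an outer one. Also by (5), the final list omits the real vote with probability $r/M$.

Whenever $v\notin S$, the outer audit of $v$ has $(1-\theta)\rho$ times the weight of casting. So the expected number of outer audits of the real vote is $\rho\gamma$, where $\gamma=(1-\theta)r/M$. The expected number of inner audits of the real vote is then $\rho(1-\gamma)$. Dividing by the conditional probabilities above, the expected number of all audits is
$$Z\rho\gamma+\frac Zz\,\rho(1-\gamma)=\rho\,\frac Zz\,\big(1+(z-1)\gamma\big),$$
which is (2). ∎

We record two special cases. For $\theta=1$, admissibility and cost become
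$$\rho(z-1)\Big(1+\frac{C-k}{kz}\Big)\le L-z,\qquad \mathrm{cost}=\rho\Big(k+\frac{C-k}{z}\Big). \tag{6}$$
The choice $\theta=0$, $z=\sqrt L$ is always admissible, and gives
$$\mathrm{cost}=\rho\,\frac{(k\sqrt L+C-k)^2}{kL+C-k}. \tag{7}$$

### A.3 Proofs for Section 5

In the lower bounds, we may assume that the cost is finite. Since $m_{vv}\ge\rho$, every deterrent plan satisfies
$$\mathrm{cost}(Q)\ \ge\ \frac1C\sum_{u,v}m_{uv}\ \ge\ \rho+(C-1)\,d. \tag{8}$$

**Proof of Lemma 2.** Fix $u\ne v$ and an integer $i\ge0$. For $j\ge0$, put $G_j=\Pr_v(N_u\ge i,\ N_v\ge j)$.

Consider the words $h$ with $N_u(h)\ge i$ and $N_v(h)=j$. Each word $hv$ ends at its $(j+1)$-st occurrence of $v$, so none is a prefix of another. All their extensions have $N_u\ge i$ and $N_v\ge j+1$. Summing (1) over these $h$ gives $G_{j+1}\ge\rho\,(G_j-G_{j+1})$, that is, $G_{j+1}\ge R\,G_j$. Consequently,
$$\Pr\nolimits_v(N_u\ge i,\ N_v\ge j)\ \ge\ R^j\,\Pr\nolimits_v(N_u\ge i). \tag{9}$$
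The case $i=0$ shows that every voter audits her own vote at least $j$ times with probability at least $R^j$.

Now let $i,j\ge1$ and $E=\{N_u\ge i,\ N_v<j\}$. The last observation and Markov's inequality give
$$\Pr\nolimits_u(E)\ge\big(R^i-m_{uv}/j\big)_+ .$$
On the other hand, (9) gives
$$\Pr\nolimits_v(E)\le(1-R^j)\Pr\nolimits_v(N_u\ge i)\le\frac{j}{1+\rho}\Pr\nolimits_v(N_u\ge i).$$
The event $E$ depends only on the counts, so $\Pr_u(E)\le L\Pr_v(E)$. Summing over $i\ge1$, we obtain
$$\sum_{i\ge1}\Big(R^i-\frac{m_{uv}}j\Big)_+\le\frac{jL}{1+\rho}\,m_{vu}.$$
The left side is convex in $m_{uv}$. Averaging over the ordered pairs and applying Jensen's inequality completes the proof. ∎

**Proof of Theorem 2.** *Lower bound.* We know that $d\ge\rho/L>0$. Apply Lemma 2 with $j=\lceil5d/R\rceil$, so that $d/j\le R/5$ and $j\le1+5d/R$. Bernoulli's inequality gives $R^i\ge1-i/(1+\rho)$. Hence
$$\sum_{i\ge1}\Big(R^i-\frac R5\Big)_+\ \ge\ R\sum_{i\ge0}\Big(\frac45-\frac i{1+\rho}\Big)_+\ \ge\ R\int_0^\infty\Big(\frac45-\frac t{1+\rho}\Big)_+dt\ =\ \frac{8\rho}{25}.$$
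It follows that
$$Ld+\frac{5Ld^2}{R}\ \ge\ \frac8{25}\,\rho(1+\rho).$$
Write $d=c\rho\kappa$. Since $L\kappa\le1+\rho$ and $L\kappa^2\le1$, the left side is at most $(c+5c^2)\rho(1+\rho)$. For $c\le1/6$ we would have $c+5c^2\le11/36<8/25$. Thus $c>1/6$, and (8) gives the bound.

*Upper bound.* For $L=1$, use Proposition 2. Let $L>1$. Given $z\in(1,L]$, choose $k=1+\lfloor(C-1)/z\rfloor$. Then
$$1\le k\le C-1,\qquad k-1\le\frac{C-1}z,\qquad \frac{C-k}{kz}\le1 .$$

First take $\theta=1$ and $z=(L+2\rho)/(1+2\rho)$. Then $L-z=2\rho(z-1)$, so the plan is admissible by (6). Since $z\ge L/(2+2\rho)$,
$$\frac A\rho-1\le\frac{2(C-1)}z\le\frac{4(C-1)(1+\rho)}L .$$
Next take $\theta=0$ and $z=\sqrt L$. By (7),
$$\frac A\rho\le\frac{(kz+C-k)^2}{kz^2}=k+\frac{C-k}{z}\Big(2+\frac{C-k}{kz}\Big)\le1+\frac{4(C-1)}{\sqrt L}.$$
The better of the two plans gives the claim. ∎

**Proof of Theorem 3.** For $L=1$, Part 1 follows from Proposition 2. Otherwise, take
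$$k=1,\qquad\theta=1,\qquad z=\frac{L-\rho(C-2)}{1+\rho}.$$
In both limits, eventually $1<z\le L$. The plan is then admissible by (6), because
$$\rho(z-1)\Big(1+\frac{C-1}z\Big)\le\rho\,(z+C-2)=L-z .$$
Its cost is $\rho+(C-1)\rho/z$, which gives both upper bounds.

The lower bound in Part 1 is Proposition 2. For Part 2, it suffices to consider deterrent $L$-count-private plans that cost no more than the plan above. By (8), they have $d\le\rho/z$. Lemma 2 with $j=1$ gives
$$Ld\ \ge\ (1+\rho)\sum_{i\ge1}\big(R^i-\rho/z\big)_+ .$$
As $L\to\infty$, the sum tends to $\sum_{i\ge1}R^i=\rho$ by monotone convergence. Now apply (8). ∎

**Proof of Theorem 4.** Let $B_{uv}=\sum_w\sqrt{Q_u(w)Q_v(w)}$, which lies in $[0,1]$. We show that, for $u\ne v$,
$$\bar m:=\frac{m_{uv}+m_{vu}}2\ \ge\ \rho B_{uv}-2\sqrt\rho . \tag{10}$$
Since $\Lambda(Q)=\frac1C\sum_{u,v}B_{uv}$ and $B_{vv}=1$, averaging (10) and using (8) then proves the theorem.

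*A potential.* The function $\Phi(a,b)=\sqrt{ab}$ is homogeneous and superadditive on $[0,\infty)^2$. Put $X(h)=(Q_u[h],Q_v[h])$ and $P(h)=(Q_u(h),Q_v(h))$. Then $X(h)=P(h)+\sum_xX(hx)$, and so
$$\Delta(h):=\Phi(X(h))-\Phi(P(h))-\sum_x\Phi(X(hx))\ \ge\ 0 .$$
The sum of $\Delta(h)$ over $|h|<n$ telescopes, and is at most $\Phi(1,1)=1$. Hence $\sum_h\Delta(h)\le1$.

*One history.* Fix $h$, and let $p=\rho Q_u(h)$ and $q=\rho Q_v(h)$. By (1), we can multiply $X(hu)$ and $X(hv)$ by factors in $[0,1]$ to obtain, respectively, vectors
$$Y=(p,\beta),\qquad Y'=(\alpha,q),\qquad\text{where }\ \beta\le Q_v[hu],\quad \alpha\le Q_u[hv].$$
Decompose $X(h)$ into $P(h)$, $Y+Y'$, $X(hu)-Y$, $X(hv)-Y'$, and the remaining $X(hx)$. By homogeneity, $\Phi(X(hu)-Y)=\Phi(X(hu))-\Phi(Y)$, and likewise for $Y'$. Superadditivity therefore gives $\Delta(h)\ge f-g\ge0$, where
$$f=\Phi(Y+Y')=\sqrt{(p+\alpha)(q+\beta)},\qquad g=\Phi(Y)+\Phi(Y')=\sqrt{p\beta}+\sqrt{\alpha q}.$$
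Expanding shows that $f^2-g^2=(\sqrt{pq}-\sqrt{\alpha\beta})^2$. Moreover, $f+g\le2f\le p+q+\alpha+\beta$. Thus
$$\sqrt{pq}\ \le\ \frac{\alpha+\beta}2+\sqrt{\Delta(h)\,(p+q+\alpha+\beta)} .$$

*Summation.* Over all $h$, the terms $\sqrt{pq}$ sum to $\rho B_{uv}$, the terms $p+q$ sum to $2\rho$, and the terms $\alpha+\beta$ sum to at most $2\bar m$. The Cauchy–Schwarz inequality gives
$$\rho B_{uv}\le\bar m+\sqrt{2\rho+2\bar m}.$$
If $\bar m\le\rho$, this implies (10). If $\bar m>\rho$, then (10) holds because $B_{uv}\le1$. ∎

**Proof of Theorem 5.** Write $\lambda=\lambda(C,L)$. The upper bound is (7) for $L>1$, and Proposition 2 for $L=1$.

For the lower bound, consider the convex cone
$$K=\Big\{a\in[0,\infty)^C:\ \sum_va_v\ge\sqrt\lambda\,\|a\|_2\Big\}.$$
It contains every nonconstant vertex of the box $[1,\sqrt L]^C$, by the definition of $\lambda$. It contains the constant vertices too, since $\lambda\le C$ by Cauchy–Schwarz. Hence it contains the whole box and all its nonnegative multiples.

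If $Q$ is $L$-private, then for each $w$ the vector $(\sqrt{Q_v(w)})_v$ is a nonnegative multiple of a point in the box. Therefore
$$\Lambda(Q)\ge\frac\lambda C\sum_w\sum_vQ_v(w)=\lambda ,$$
and Theorem 4 applies. ∎

**Proof of Corollary 1.** For $u\neq v$, we have $B_{uv}\ge\sum_w\min\{Q_u(w),Q_v(w)\}\ge1-\delta$. Thus $\Lambda(Q)\ge C-(C-1)\delta$, and Theorem 4 gives the lower bound.

For the upper bound, follow the truthful plan with probability $\delta$, and the uniform plan otherwise. The mixture is deterrent because (1) is linear. Its pairwise total variation distances are at most $\delta$, and it costs $\delta\rho+(1-\delta)C\rho$. ∎
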